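# Generic Event-Triggered Consensus without Time-Outs over Unreliable Strongly Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks whether event-triggered consensus over lossy links without acknowledgments needs a time-out, which guards against an agent stopping after its last packet is lost. We consider single integrators that broadcast only when their error reaches $\beta e^{-\lambda t}$. Fix any $\lambda>0$, a nondegenerate initial state, and a countable set of possible delays, such as the rationals. If the graph is strongly connected or is rooted at a leader, then for all but countably many $\beta$ the agents reach consensus under every pattern of bounded delays and bounded runs of dropouts. The reason is that the event times are algebraically independent, which we deduce from the Ax–Schanuel theorem. With independent random dropouts and finitely many delay values, a spanning tree suffices. Examples show that the restrictions on $\beta$, the delays and the graph cannot be omitted. In a further two-agent example with random $\beta$, removing the time-out makes the expected number of broadcasts needed to halve the disagreement infinite.

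## I. Introduction

Event-triggered communication lets the members of a network agree on a common value while each one chooses its own broadcasting instants [1]. A standard rule, studied by Seyboth, Dimarogonas and Johansson [2], transmits when the distance from the last transmitted state reaches a threshold that decays in time. Under such a rule, silence tells the receivers that their information is still accurate. Packet dropouts make this inference false.

Garcia, Cao and Casbeer [3] treated dropouts and delays that may differ between receivers, with no acknowledgments. They observed that an agent may come to rest after a broadcast that is lost, and for this reason they added a maximum inter-event time, or *time-out*. They proved consensus and a positive minimum inter-event time for small delays and sufficiently slowly decaying thresholds. Shi and Johansson [4, Remark 6] use a time-out on time-varying graphs for a similar reason. Er, Trimpe and Muehlebach [5] use periodic resets in event-based optimization with dropouts.

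For a single control loop, Dolk and Heemels [6] avoid acknowledgments by keeping track of past transmissions. The closest result to the present one is due to Garcia and Antsaklis [7], who remove the time-out for a single plant. Their plant is open-loop unstable, and its growth forces the next event. This mechanism is absent in a network of integrators, which can come to rest away from consensus.

In the present paper we delete the time-out from the protocol of [3] and put nothing in its place. A failure of consensus then requires the outdated values held by the receivers to balance exactly. The channel has uncountably many loss patterns with which to produce such a balance, and it may choose among them with full knowledge of the system. We show that, for generic thresholds and countably many possible delays, it cannot succeed on a strongly connected graph. The agents need no information about the graph, the delay bound or the number of successive dropouts, and none of these has to be small. The conclusion is asymptotic: we claim no convergence rate and no uniform minimum inter-event time.

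The main tool is Ax's theorem [8], in the form given by Kirby [9]. The idea of obtaining unconditional transcendence statements from one generic parameter appears in [10]. To our knowledge it has not been applied to event times.

Section II gives the model and two known tools. Section III proves the main theorem, and Section IV extends it under random dropouts. Section V contains the examples and Section VI the conclusions.

## II. Preliminaries

*Notation.* The norm $\|\cdot\|$ is Euclidean, and $t_+=\max\{t,0\}$. Real numbers are *algebraically independent* over a field $\mathbb F$ if no nonzero polynomial with coefficients in $\mathbb F$ vanishes at finitely many of them. They are *linearly independent modulo* $\mathbb F$ if no nontrivial rational combination of them lies in $\mathbb F$.

### A. Graph Theory

There are $N\ge2$ agents on a directed graph without loops. A link $(j,i)$ carries packets from $j$ to $i$, and we then call $j$ a neighbor of $i$ and write $j\in\mathcal N_i$. Let $N_i=|\mathcal N_i|$ and $\bar N=\max_iN_i$. The Laplacian is given by $(\mathcal Lx)_i=\sum_{j\in\mathcal N_i}(x_i-x_j)$.

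The graph has a *spanning tree* if some agent, a root, has directed paths to all others. In that case $\ker\mathcal L$ consists of the constant vectors. A root without neighbors is a *leader*. If the graph is strongly connected, then $\pi^{\mathrm T}\mathcal L=0$ for some vector $\pi$ with positive rational entries.

### B. Problem Statement

Let $h(t)=\beta e^{-\lambda t}$ with $\beta,\lambda>0$. The states $x_i\in\mathbb R^n$ obey

$$\dot x_i(t)=u_i(t)=-\sum_{j\in\mathcal N_i}\big(\hat x_i(t)-x_{ji}(t)\big),\tag{1}$$

where $\hat x_i(t)=x_i(t^i_k)$ on $[t^i_k,t^i_{k+1})$. The event times are $t^i_0=0$ and

$$t^i_{k+1}=\inf\{t>t^i_k:\ \|x_i(t)-x_i(t^i_k)\|=h(t)\},\tag{2}$$

with $\inf\emptyset=\infty$. The protocol of [3] additionally forces $t^i_{k+1}\le t^i_k+\bar\delta$.

At time $t^j_k$, agent $j$ broadcasts packet $k$, which contains $x_j(t_k^j)$. A *schedule* assigns to each link $(j,i)$ and each $k\ge1$ a delay $d^k_{ji}\in[0,\infty]$, where $\infty$ means a dropout. Initial states are known to the receivers, so $d^0_{ji}=0$. A receiver holds the newest value that has arrived: $x_{ji}(t)=x_j(t^j_k)$ for the largest $k$ with $t^j_k+d^k_{ji}\le t$.

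A schedule is *admissible* if there is $d<\infty$ with the following property. On each link, the packets with delay at most $d$, called *timely*, have indices $0=l_0<l_1<\cdots$ forming an infinite sequence with

$$l_{p+1}-l_p=O\big((l_p+1)^\epsilon\big)\quad\text{for every }\epsilon>0.\tag{3}$$

Bounded delays with a bounded number of successive dropouts, as in [3], always give an admissible schedule.

An agent is *silent* if it has finitely many events, and *active* otherwise. *Consensus* means that all states converge to the same point. The initial state is *nondegenerate* if the $x_i(0)$ are distinct and $v_i:=u_i(0)\ne0$ whenever $N_i>0$. This excludes only finitely many proper subspaces.

### C. Two Known Tools

For $A\subset\mathbb R$, the exponential algebraic closure $\operatorname{ecl}(A)$ consists of the coordinates of nonsingular real solutions of square systems of exponential polynomial equations with parameters in $A$.

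**Lemma 1** (Ax, Kirby [9, Theorem 1.2, Lemma 3.3, Remark 3.4]). *If $A$ is countable, then $\mathbb F=\operatorname{ecl}(A)$ is a countable field that contains $A$ and is closed under $\exp$. If $m\ge1$ and $y_1,\dots,y_m\in\mathbb R$ are linearly independent modulo $\mathbb F$, then $\mathbb F(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})$ has transcendence degree at least $m+1$ over $\mathbb F$.*

The next estimate follows from the usual contraction argument for delayed consensus, as in Moreau [11]. We include the proof for completeness.

**Lemma 2.** *On a graph with a spanning tree, with parallel links allowed, let continuous functions $z_i$ on $[-d,\infty)$ solve*

$$\dot z_i(t)=\sum_{j\in\mathcal N_i}\big(z_j(\phi_{ji}(t))-z_i(t)\big)+\xi_i(t),\qquad \phi_{ji}(t)\in[t-d,t],\tag{4}$$

*for $t\ge0$. Let $D(t)$ be the diameter of the set of all states during $[t-d,t]$. There are $c_0,\nu>0$, depending only on the graph and $d$, such that for $0\le s\le t$,*

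$$D(t)\le c_0e^{-\nu(t-s)}D(s)+c_0\max_i\sup_{[s,t]}\|\xi_i\|.\tag{5}$$

*Proof.* By projecting on unit vectors we may take $n=1$. Let $\varepsilon$ bound the disturbances, and let $M$ be the largest state during $[s-d,s]$. The functions $y_i(t)=M+\varepsilon(t-s)_+-z_i(t)$ satisfy

$$y_i(t)\ge e^{-N_i(t-s)}y_i(s)+\int_s^te^{-N_i(t-\sigma)}\sum_{j\in\mathcal N_i}y_j(\phi_{ji}(\sigma))\,d\sigma.$$

Gronwall's inequality applied to their negative parts gives $y_i\ge0$. Together with the symmetric lower bound, this yields $D(t)\le D(s)+2\varepsilon(t-s)$.

Put $T=N(d+1)$. After a change of sign if necessary, a root $i_0$ has $y_{i_0}(s)\ge D(s)/2$. Hence $y_{i_0}\ge e^{-\bar NT}D(s)/2$ on $[s,s+T]$. If $y_j\ge b$ on $[s',s+T]$ and $j\in\mathcal N_i$, then $y_i\ge e^{-\bar N}b$ on $[s'+d+1,s+T]$. Following the tree, we obtain $\kappa\in(0,1)$ such that $y_i\ge\kappa D(s)$ on $[s+T-d,s+T]$ for all $i$. Thus $D(s+T)\le(1-\kappa)D(s)+2\varepsilon T$, and iteration gives (5). $\square$

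## III. Consensus without Time-Outs

Fix a countable set $\mathcal D\subset[0,\infty)$ of possible delays. Let $\mathbb F$ be the exponential algebraic closure of $\lambda$, the elements of $\mathcal D$ and the coordinates of $x(0)$. It is countable, and it depends neither on the graph nor on the schedule.

**Theorem 1.** *Let the graph have a spanning tree, let $x(0)$ be nondegenerate, and let $\lambda>0$ and $\beta\in(0,\infty)\setminus\mathbb F$. For every admissible schedule whose finite delays lie in $\mathcal D$, system (1)–(2) has the following properties.*

*(a) There is no Zeno behavior, and every state converges.*

*(b) The number $\beta$ and the distinct positive event times $s_1<s_2<\cdots$ of the network are algebraically independent over $\mathbb F$.*

*(c) At most one agent is silent.*

*(d) If the graph is strongly connected or has a leader, the agents reach consensus.*

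*Proof.* The first four steps prove (a), and they hold for arbitrary $\beta$, $x(0)$ and admissible schedules. In these steps $c$ denotes a constant, independent of time, that may change from line to line. We set $x_i(t)=x_i(0)$ for $t<0$.

*Count the events:* Let $\mu(t)=\max_i\sup_{s\le t}\|x_i(s)\|$. Since $\|u_i\|\le2\bar N\mu$, both $\mu(t)$ and the length of each trajectory on $[0,t]$ are at most $\mu(0)e^{2\bar Nt}$. Each of the first $k$ events of agent $i$ requires a displacement of at least $h(t^i_k)$. Therefore

$$k\le\mu(0)\beta^{-1}e^{(2\bar N+\lambda)t^i_k}.\tag{6}$$

Events cannot accumulate, and the solution exists for all $t\ge0$.

*Bound the effect of dropouts:* Suppose that $j$ sends no timely packet on $(j,i)$ during $(s,t)$, where $s\ge0$. We claim that

$$\|x_j(t)-x_j(s)\|\le ce^{-\lambda s/2}.\tag{7}$$

The events of $j$ in $(s,t]$ have indices in a single block $(l_p,l_{p+1}]$. If there are any, let $k$ be the first index. By (6), and by (3) with $\epsilon=\lambda/(4\bar N+2\lambda)$, their number is at most $ce^{\lambda t^j_k/2}$. Each of them changes $\hat x_j$ by at most $h(t^j_k)$. Since $t^j_k>s$ and $\|x_j-\hat x_j\|\le h$, (7) follows.

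Now let $\sigma$ be the sending time of the value $x_{ji}(t)$, and put $\phi_{ji}(t)=\max\{\sigma,t-d\}$. No timely packet was sent during $(\sigma,\phi_{ji}(t))$, because it would have arrived by time $t$. Hence

$$\|x_{ji}(t)-x_j(\phi_{ji}(t))\|\le ce^{-\lambda\sigma/2}.\tag{8}$$

If $j$ is active, then $\sigma\to\infty$ as $t\to\infty$.

*Convergence when all agents are active:* Without a time-out, the bound (8) need not be integrable. We use instead that an agent which holds up the flow of information cannot move far.

Choose $\ell\ge d+1$ with $c_0e^{-\nu\ell}\le1/2$. Set $T_0=0$. Let $R_m$ be the first time such that a timely packet has been sent on every link during $(T_m,R_m]$, and set $T_{m+1}=R_m+\ell$. For $t\ge T_{m+1}$, every held value was sent after $T_m\ge m$.

By (8), the states satisfy (4) with $\|\xi_i(t)\|\le cq^m$ for $t\ge T_m$, where $q=e^{-\lambda/2}$. Lemma 2 gives

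$$D(T_{m+1})\le\tfrac12D(T_m)+cq^m,\qquad D_m:=\sup_{[T_m,T_{m+1}]}D\le c_0D(T_m)+cq^m.$$

Thus $\sum_mD_m<\infty$.

On some link no timely packet is sent during $(T_m,R_m)$. By (7), its sender stays within $cq^m$ of its position at $T_m$ until time $R_m$. Every agent therefore moves by at most $2D_m+cq^m$ in this period. On $[R_m,T_{m+1}]$, which has length $\ell$, all speeds are at most $\bar ND_m+cq^m$. Consequently

$$\sum_m\ \sup_{t\in[T_m,T_{m+1}]}\|x_i(t)-x_i(T_m)\|<\infty,$$

and every state converges.

*Convergence in general:* A silent agent converges to its last broadcast value, since $h\to0$. Let $\mathcal Z$ be the set of active agents that cannot be reached from a silent one. It contains all neighbors of its members. If it is nonempty, it evolves autonomously and has a spanning tree, so its states converge by the previous step.

Let $\mathcal W$ be the set of the remaining active agents. For $j\notin\mathcal W$, each $x_{ji}(t)$ has a limit $x_{ji}^*$. Every agent of $\mathcal W$ is reachable from outside $\mathcal W$, so the principal submatrix of $\mathcal L$ on $\mathcal W$ is nonsingular. Hence there are vectors $x_i^*$, $i\in\mathcal W$, with

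$$\sum_{j\in\mathcal N_i\cap\mathcal W}(x_j^*-x_i^*)+\sum_{j\in\mathcal N_i\setminus\mathcal W}(x_{ji}^*-x_i^*)=0.$$

Put $z_i=x_i-x_i^*$ on $\mathcal W$, and merge all other agents into one leader with constant state zero. By (8), this system satisfies (4) with disturbances that tend to zero. Lemma 2 gives $z_i\to0$, which proves (a).

Write $x_i^*=\lim x_i(t)$ for every agent, and let $\eta_{ji}=\lim x_{ji}(t)-x_j^*$. The inputs converge, and their limits vanish because the states are bounded. We obtain

$$(\mathcal Lx^*)_i=\sum_{j\in\mathcal N_i}\eta_{ji},\qquad \eta_{ji}=0\ \text{ if $j$ is active}.\tag{9}$$

*Express the increments as polynomials:* Define $w^i_k=x_i(t^i_k)-x_i(t^i_{k-1})$, so that $\|w^i_k\|=h(t^i_k)$. Let

$$r^l_{ji}=\min_{l'\ge l}\big(t^j_{l'}+d^{l'}_{ji}\big)$$

be the first time at which $i$ holds a packet of $j$ with index at least $l$. Integration of (1) gives

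$$x_i(t)-x_i(0)=v_it-N_i\sum_{l\ge1}w^i_l(t-t^i_l)_++\sum_{j\in\mathcal N_i}\sum_{l\ge1}w^j_l(t-r^l_{ji})_+.\tag{10}$$

Take $t=t^i_k=s_m$. The left side is $\sum_{l\le k}w_l^i$. Every nonzero term in the sums on the right is an increment from an earlier time, multiplied by $s_m-s_p-\delta$ with $p<m$ and $\delta\in\mathcal D\cup\{0\}$. By induction on $m$, it follows that $w^i_k=W^i_k(s_1,\dots,s_m)$ for a polynomial vector of the form

$$W^i_k=Y_mU+V,\qquad U,V\in\mathbb F[Y_1,\dots,Y_{m-1}]^n,\qquad U(0)=v_i,\quad V(0)=0.\tag{11}$$

The values at the origin are as stated because the polynomials of all earlier increments vanish there. An agent that has an event has a neighbor, so $v_i\ne0$.

For each $m$, choose one event at time $s_m$ and let $Q_m=(W^i_k)^{\mathrm T}W^i_k$. Then

$$Q_m(s_1,\dots,s_m)=\beta^2e^{-2\lambda s_m}.\tag{12}$$

By (11), the lowest homogeneous part of $Q_m$ is a positive semidefinite quadratic form $G_m(Y_1,\dots,Y_m)$, in which $Y_m^2$ has the coefficient $\|v_i\|^2>0$.

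*Algebraic independence:* We show by induction that $\beta,s_1,\dots,s_m$ are algebraically independent over $\mathbb F$. The case $m=0$ follows from Lemma 1 with $y_1=\beta$. Assume the claim for $m-1$.

It suffices to show that $s_1,\dots,s_m$ are linearly independent modulo $\mathbb F$. Indeed, Lemma 1 then applies to $y_p=-2\lambda s_p$. By (12), all $y_p$ and $e^{y_p}$ lie in $\mathbb F(\beta,s_1,\dots,s_m)$, so this field has transcendence degree $m+1$.

Suppose that a linear relation exists. By the induction hypothesis it involves $s_m$, so

$$s_m=a+\frac1b\sum_{p<m}b_ps_p$$

with $a\in\mathbb F$ and integers $b\ge1$ and $b_p$. Let $\tilde Q$ be obtained from $Q_m$ by substituting $a+\frac1b\sum b_pY_p$ for $Y_m$. With $\gamma=e^{-2\lambda ab}\in\mathbb F$ and $s=(s_1,\dots,s_{m-1})$, equation (12) gives

$$\tilde Q(s)^b=\gamma\,\beta^{2(b-\sum b_p)}\prod_{p<m}Q_p(s)^{b_p}\ne0.$$

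Since $\beta$ is transcendental over $\mathbb F(s)$, we have $\sum b_p=b$. For $m=1$ this is already a contradiction. For $m>1$, the independence of $s_1,\dots,s_{m-1}$ turns the equation into an identity of rational functions,

$$\tilde Q^{\,b}=\gamma\prod_{p<m}Q_p^{\,b_p}.\tag{13}$$

Clear denominators in (13) and compare lowest homogeneous parts. The lowest part $G$ of $\tilde Q$ has degree two, and

$$G^b=\gamma\prod_{p<m}G_p^{\,b_p}.\tag{14}$$

In particular $\tilde Q(0)=0$. But (11) gives $\tilde Q(0)=a^2\|v_i\|^2$, so $a=0$. Moreover, $G$ is positive semidefinite because $\tilde Q\ge0$.

A nonzero positive semidefinite quadratic form is either irreducible over $\mathbb R$ or the square of a linear form. In both cases it has exactly one prime divisor, up to scalars. The prime divisor of $G_p$ involves $Y_p$ and no later variable, so these primes are distinct for different $p$. By unique factorization in (14), exactly one $b_p$ is nonzero. It equals $b$, and therefore $s_m=s_p$. This contradiction proves (b).

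*Silent agents:* Let $\mathcal J\subset\mathbb R^n$ be the $\mathbb F$-linear span of all increments. Part (b) and (11) have two consequences.

- **(P1)** $\mathcal J\cap\mathbb F^n=\{0\}$. A relation $\sum\alpha^i_kw^i_k=f$ over $\mathbb F$ is a polynomial identity, and evaluation at the origin gives $f=0$.
- **(P2)** The increments of any one agent are linearly independent over $\mathbb F$. In a nontrivial combination, the latest increment contains a variable that the earlier ones lack.

Suppose that $j$ is silent with last index $K$, and let $k_i$ be the largest index ever received on $(j,i)$. Then

$$x_j^*-x_j(0)=\sum_{l=1}^Kw^j_l\in\mathcal J,\qquad \eta_{ji}=-\sum_{l=k_i+1}^Kw^j_l\in\mathcal J.\tag{15}$$

By (9), every $(\mathcal Lx^*)_i$ lies in $\mathcal J$. The rows of $\mathcal L$ span over $\mathbb Q$ all rational vectors with zero sum, so $x_i^*-x_j^*\in\mathcal J$ for all $i,j$. If $i$ and $j$ are both silent, then (15) gives $x_i(0)-x_j(0)\in\mathcal J$. By (P1) and nondegeneracy, $i=j$. This proves (c).

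*Consensus:* By (9), it suffices to show that all $\eta_{ji}$ vanish. This is immediate if no agent is silent. A leader has no event after time zero, so it is the only silent agent and its receivers hold its exact state.

Finally, let the graph be strongly connected and let $j$ be the silent agent. Multiplying (9) by $\pi^{\mathrm T}$ gives

$$\sum_{i:\,j\in\mathcal N_i}\pi_i\eta_{ji}=0.$$

If some $k_i<K$, then (15) shows that $w^j_K$ has a strictly negative coefficient in this sum, contrary to (P2). Hence every receiver obtained the last packet, and (d) follows. $\square$

*Remark 1.* The same exceptional set serves for all schedules. The theorem therefore covers a channel that knows $\beta$ and chooses its dropouts and delays in response to the trajectory.

*Remark 2.* For every fixed $\beta>0$, conclusions (a), (c) and (d) hold for almost every $x(0)$, again for all these schedules at once. The pairs $(x(0),\beta)$ with $\beta\in\mathbb F$ form a countable union of projections of locally closed sets. This set is measurable and has countable sections in $\beta$, so it is null. Fubini's theorem gives the assertion for almost every $\beta$. Scaling $x(0)$ and $\beta$ by a common factor preserves all event times, which extends it to every $\beta$.

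*Remark 3.* A value of $\beta$ drawn from any continuous distribution avoids $\mathbb F$ almost surely. However, $\mathbb F$ contains the rationals, and the theorem does not decide which elements of $\mathbb F$ actually fail. It also relies on exact detection of the events (2).

## IV. Random Dropouts

On a general graph with a spanning tree, one silent agent can prevent consensus, as Example 3 will show. Independent dropouts exclude this possibility.

**Corollary 1.** *Let the graph, $x(0)$, $\lambda$ and $\beta$ be as in Theorem 1. Let the $d^k_{ji}$, $k\ge1$, be independent, with a law that depends only on the link, has finite support in $\mathcal D\cup\{\infty\}$, and gives $\infty$ a probability in $(0,1)$. Then, almost surely, every agent with a neighbor is active and the agents reach consensus.*

*Proof.* By the Borel–Cantelli lemma, a run of dropouts starting at index $k$ has length $O(\log k)$ almost surely. The schedule is thus almost surely admissible.

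Suppose that an agent $i$ with a neighbor $j$ is silent with positive probability. By Theorem 1(c), $j$ is then active. For some $K$ and $k_0$, the event

$$E=\{\text{the schedule is admissible},\quad t^i_K<t^j_{k_0}<t^i_{K+1}=\infty\}$$

has positive probability. Let $\delta$ be the smallest possible delay on $(j,i)$. For $k\ge k_0$, let $\Phi_k$ interchange the values $\delta$ and $\infty$ of the coordinate $d^k_{ji}$.

We claim that if $\omega\in E$ has $d^k_{ji}=\infty$, then $\Phi_k\omega\notin E$. Suppose that both schedules lie in $E$. Their executions agree until $t^j_k$, and $i$ broadcasts nothing afterwards in either one. All other agents therefore have identical trajectories in the two executions. Agent $i$ converges to $x_i(t^i_K)$ in both, so the difference of its inputs has integral zero. In terms of the execution of $\omega$, this says

$$\int_{t^j_k+\delta}^{r}\big(x_j(t^j_k)-x_{ji}(t)\big)\,dt=0,\qquad r=r^{k+1}_{ji}.\tag{16}$$

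Here $r=s_m+\delta'$ with $s_m>t^j_k$ and $\delta\le\delta'\in\mathcal D$, so the interval is nonempty. On it, $x_{ji}$ takes values from packets with indices below $k$ and switches only at their arrival times. Let $l<k$ be the index held just before $r$. The integral equals

$$s_m\big(x_j(t^j_k)-x_j(t^j_l)\big)+f,$$

where both $f$ and the bracket lie in $\mathbb F[s_1,\dots,s_{m-1}]^n$. The bracket is nonzero by (P2), so (16) contradicts Theorem 1(b). This proves the claim.

Given $\varepsilon>0$, choose an event $E'$ depending on finitely many coordinates with $\Pr(E\triangle E')<\varepsilon$. For large $k$, the event $E'$ is independent of $d^k_{ji}$ and invariant under $\Phi_k$. The map $\Phi_k$ changes probabilities by at most a factor $\Gamma$ that does not depend on $k$. With $p=\Pr(d^k_{ji}=\infty)$, the claim gives

$$p(\Pr(E)-\varepsilon)-\varepsilon\le\Pr(E\cap\{d^k_{ji}=\infty\})\le\Pr(E\setminus\Phi_kE)\le(1+\Gamma)\varepsilon.$$

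Letting $\varepsilon\to0$ yields $\Pr(E)=0$, a contradiction. Almost surely, then, only a leader can be silent, and (9) gives consensus. $\square$

## V. Examples

All examples start from two scalar agents that are neighbors of each other, with $x_1(0)=1/2$ and $x_2(0)=-1/2$. Write $\beta=\theta e^{\lambda\theta}$. Both agents have their first event at time $\theta$, and

$$x_1(\theta)=-x_2(\theta)=\tfrac12-\theta,\qquad h(\theta+\sigma)=\theta e^{-\lambda\sigma}.$$

Packets that are not mentioned arrive without delay.

**Example 1: exceptional thresholds exist.** Take $\theta=1$ and drop both first packets. Each agent has reached the initial position of the other, which is also the value it holds. Both inputs vanish, and the agents remain at distance one forever.

**Example 2: the delays cannot range over an interval.** For $\tau\in(1/2,1)$, put

$$\theta=\frac1{2+e^{-\lambda\tau}},\qquad \delta=(1-\tau)e^{-\lambda\tau}<\tau,\qquad a=\tfrac12-\theta=\tfrac12\theta e^{-\lambda\tau}.$$

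Delay both first packets by $\delta$, and drop both second packets. After time $\theta$, agent 1 moves at speed $2a+\theta$ for a time $\delta$, and then at speed $2a$. By time $\theta+\tau$ it has covered

$$2a\tau+\theta\delta=\theta e^{-\lambda\tau}=h(\theta+\tau)=2a.$$

Its second event thus occurs at position $-a$, which is the value it holds from agent 2. Agent 2 behaves symmetrically, and both stop at distance $2a$. Since $\delta\to0$ as $\tau\to1$, allowing all real delays in $[0,d]$ makes a whole interval of $\beta$ fail, for any $d>0$.

**Example 3: a spanning tree does not suffice in Theorem 1(d).** Add a third agent with $\mathcal N_3=\{1\}$ and $x_3(0)=0$. Let $\lambda<1$, let $\mathcal D$ be the nonnegative rationals, and take $\theta=1/2+\varepsilon$ with $0<\varepsilon<1/20$ and $\beta\notin\mathbb F$. Drop the first packet on $(1,3)$. We choose rational delays $\delta_k<4\varepsilon$ on $(2,1)$ so that agent 1 never has a second event.

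Put $z=x_1+\varepsilon$ and $y=x_2+\varepsilon$, and write $t_k$ and $w_k$ for the event times and increments of agent 2. We must keep $|z|<h$ after time $\theta$. As long as this holds,

$$y(t_k+\sigma)=y(t_k)(1-\sigma)\quad(0\le\sigma\le\tau_k:=t_{k+1}-t_k),\qquad y(t_1)=2\varepsilon.$$

This rule and (2) define $y$ on $[\theta,\infty)$ independently of the delays.

By induction, $|y|<h$. For $\sigma\le1$ this follows from $1-\sigma\le e^{-\lambda\sigma}$, and for $\sigma>1$ from $|y(t_k)|\sigma\le h(t_k+\sigma)$. The event condition then gives $\tau_ke^{\lambda\tau_k}>1$, so $\tau_k>1/2>4\varepsilon$. Each packet thus arrives before the next is sent, and

$$y(t)+z(t)=2\varepsilon-\sum_kw_k\min\{(t-t_k)_+,\delta_k\},\qquad w_1=\theta.\tag{17}$$

We will take $\delta_1$ slightly below $2\varepsilon/\theta$. Then $|z|\le4\varepsilon<0.4<h$ on $[\theta,\theta+4\varepsilon]$.

No $y(t_k)$ is zero. Otherwise, take $\delta_1$ rational and close enough to $2\varepsilon/\theta$, and all other delays zero. By (17), $|z|<h$ up to $t_k$. In this execution $x_2(t_k)=x_1(\theta)$, which contradicts (P1). Hence all $t_k$ are finite.

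Next, $w_k>0$ for infinitely many $k$. Otherwise $y(t_k)>0$ and $\tau_k<1$ for all large $k$, so $y(t_k)=O(e^{-t_k})$. But then also $y(t_k)>h(t_{k+1})>e^{-\lambda}h(t_k)$, which is impossible for $\lambda<1$.

Let $1=k_1<k_2<\cdots$ be the indices with $w_k>0$, and give all other packets zero delay. Set $\varrho_0=2\varepsilon$ and $\varrho_p=\varrho_{p-1}-w_{k_p}\delta_{k_p}$. Choose the positive rationals $\delta_{k_p}$ successively so that, with $k'=k_{p+1}$,

$$0<\varrho_p<\min\Big\{4\varepsilon w_{k'},\ \min_{[\theta,\,t_{k'+1}]}(h-|y|)\Big\}.$$

The first upper bound keeps the next delay below $4\varepsilon$. Between the arrivals of packets $k_p$ and $k_{p+1}$, equation (17) and the second bound give $|z|\le|y|+\varrho_p<h$.

Agent 1 is therefore silent. Agents 1 and 2 converge to $-\varepsilon$, while agent 3 holds $x_{13}=1/2$ forever and converges to $1/2$ by (9). Only one packet is lost in the entire execution.

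**Example 4: the time-out can save communication.** Return to two agents, take $\theta=1-\varepsilon$ with $\varepsilon>0$ small, and drop both first packets. The agents then move apart, each at speed $\varepsilon$. Their second events occur after a time $\tau$ with $\varepsilon\tau=\theta e^{-\lambda\tau}$. By then the threshold has fallen to

$$g=\varepsilon\tau\le\lambda^{-1}\varepsilon\ln(1/\varepsilon),$$

although the distance between the agents is still at least $1-2\varepsilon$. The next inter-event time is at most $g/(1-2\varepsilon)$. So no positive lower bound on inter-event times holds uniformly for $\beta$ near $e^\lambda$.

Let $B$ be the number of broadcasts of agent 1 until the distance stays at most $1/2$. By symmetry, agent 1 must travel at least $1/4-\varepsilon$ after its second event. Hence

$$B+1\ge\frac{\lambda(1/4-\varepsilon)}{\varepsilon\ln(1/\varepsilon)}.$$

Let $\beta$ be uniform on $[e^\lambda/2,e^\lambda]$. Theorem 1 shows that $B$ is finite almost surely. The lower bound is not integrable at $\varepsilon=0$, so the expectation of $B$ is infinite.

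With any time-out $\bar\delta$ and the same schedule, $B$ is bounded over this interval of $\beta$. Indeed, $x_{ji}=\hat x_j$ after time $2\bar\delta$, so $\Delta=x_1-x_2$ satisfies $|\dot\Delta+2\Delta|\le4h$. The growth bound on $\mu$ controls $\Delta(2\bar\delta)$, and hence the distance stays at most $1/2$ after a time $T$ independent of $\beta$. The argument for (6) bounds the number of threshold events before $T$, and there are at most $T/\bar\delta$ time-outs.

## VI. Conclusions

We studied event-triggered consensus of single integrators with an exponential threshold and no acknowledgments or time-outs. For a nondegenerate initial state, countably many possible delays and all but countably many threshold amplitudes, the event times are algebraically independent. This yields consensus under every admissible schedule on strongly connected and leader-rooted graphs. Under the random model of Section IV, it yields almost sure consensus on every graph with a spanning tree.

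The time-out retains a quantitative role: near a deadlock, it prevents the threshold from collapsing while the agents are still far apart. It remains open whether convergence without a time-out is almost surely exponential under random dropouts.
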